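\documentclass[11pt,oneside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{^{\top}}
\newcommand{\spt}{\operatorname{spt}}
\newcommand{\hb}{\widehat\beta}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sfb}{\mathsf{b}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\sn}{\mathsf{n}}

\begin{document}

\begin{center}
{\large\bf A short proof of the error bound for $L_0$ regularized
estimation in sparse analytic models}\\[1.5ex]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider the model $y=f(X\beta)+\epsilon$, with $f$ known and analytic,
$\beta$ sparse, and $\epsilon$ sub-Gaussian with possibly dependent
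coordinates. Chi (2009) bounded the $L_2$ error of the $L_0$ regularized least
square estimator by estimating increments of the noise term within one analytic
disc and then patching discs together. We obtain the bound in one step, by
estimating the gradient of the noise term. The proof uses a union bound, the
Taylor series of $f'$ and the mean value theorem, and it loses nothing in the
constants. It also corrects the original constant for coverings by balls of
very unequal radii, where an example shows that a correction is necessary.
\end{abstract}

\section{Introduction}

Many regression models with a large number of parameters are nonlinear only
through a transformation of a sparse linear predictor. They can be written as
\begin{equation}\label{eq:model}
  y=f(X\beta)+\epsilon,
\end{equation}
where $X\in\R^{n\times p}$ is fixed, $f$ is known and acts on each coordinate,
and $p$ may far exceed $n$. \citet{chi09a} gave explicit bounds on the $L_2$
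error of $L_0$ regularized estimators for such models. The main result there,
Theorem 5.2, treats least square (LS) regression for an analytic $f$ that may
have singularities in the complex plane. The purpose of this article is to give
it a short proof.

The difficulty is to show that the random function
$F(u)=\langle\epsilon,f(Xu)\rangle$ has a small Lipschitz coefficient in the
$L_1$ norm. The original proof, on which \citet{chi09b} also relies, works with
increments $F(u)-F(v)$. Within one disc of convergence, it telescopes
differences of monomials, separates the columns of $X$ by a H\"older inequality
with many factors, and resums by a differentiated multinomial formula. For
several discs, it subdivides the segment from $u$ to $v$, applies the first
estimate to each piece in a slightly enlarged disc, and passes to a limit.

None of these steps is needed if one estimates $\nabla F$. A gradient is
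evaluated at a single point, so it involves no differences of monomials and
only one disc. Moreover, each term of $\partial_jF$ has a distinguished column,
the $j$th. That column carries the $L_2$ norm, and all the others can be
bounded entrywise.

Later work has controlled similar processes without analyticity, using heavier
tools. \citet{vdg08,vdg12} and \citet{chi10} use contraction or generic
chaining, together with measure concentration, and assume independent
observations. The comparison theorem of \citet{vh25}, of which \citet{st26}
give a short proof, transfers Gaussian estimates to dependent sub-Gaussian
vectors at the cost of a universal factor. We know of no derivation along these
lines of the theorem with its stated constants.

We keep from \citet{chi09a} the reduction to two conditions, the covering grid,
and the idea of a union bound over the monomials in a power series. Scaling the
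columns by their maximum norms and using the $L_1$ norm of a tensor power both
occur in \citet{chi10}, for finite Taylor expansions. Uniform control of
gradients is a familiar device in nonconvex estimation \citep{mbm18}. The
inequality used in Proposition \ref{prop:basic} is standard in the analysis of
$L_0$ penalties for linear models \citep{rh23}.

One point about the statement needs care. Theorem 5.2 of \citet{chi09a} allows
a covering by balls of different radii. However, its constant contains only the
smallest radius, and its proof assumes that balls of that radius already cover.
Without some such assumption the printed statement is false (Section
\ref{sec:example}). We prove the printed constant under a weaker form of the
assumption, and a corrected constant for every covering.

Section \ref{sec:prelim} reduces the error bound to two conditions. Section
\ref{sec:glm} recalls the result for exponential linear models, where
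$\nabla F$ is constant. Section \ref{sec:ls} states the main result and its
consequences, and Section \ref{sec:proofs} contains the remaining proofs. The
whole proof of the main result consists of Proposition \ref{prop:basic} and
Sections \ref{pf:coh} and \ref{pf:main}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We mostly use the notation of \citet{chi09a}. The matrix $X$ has rows
$X_1\tp,\dots,X_n\tp$ and nonzero columns $V_1,\dots,V_p$. Put
\[
  M=\max_j\|V_j\|_2,\qquad m=\min_j\|V_j\|_2,\qquad
  \|u\|_{1,\infty}=\sum_{j=1}^p|u_j|\,\|V_j\|_\infty,
\]
and $\spt(u)=\{j:u_j\ne0\}$. For $D\subset\R^p$, let $\sC(D)$ be the union of
the closed segments with both ends in $D$.

\subsection{The estimator and the line of argument}

Given a loss $\ell$ and a search domain $D$ containing $\beta$, let $\hb$
minimize $\ell(u)+c_r|\spt(u)|$ over $D$. Both losses considered below split as
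\[
  \ell(u)-\ell(\beta)=\Delta(u)-2[F(u)-F(\beta)],
\]
with $\Delta$ nonrandom and $F$ linear in $\epsilon$. Comparing $\hb$ with
$\beta$ gives
\begin{equation}\label{eq:basic}
  \Delta(\hb)\le2|F(\hb)-F(\beta)|-c_r\bigl(|\spt(\hb)|-|\spt(\beta)|\bigr).
\end{equation}
Nothing else about $\hb\in D$ will be used. Fix $q\in(0,1)$ and consider the
following conditions on constants $c_1,c_2>0$.

\medskip\noindent{\bf Condition H1.} With probability at least $1-2q$, every
$u\in D$ satisfies $|F(u)-F(\beta)|\le c_1\sqrt n\,\|u-\beta\|_1$.

\medskip\noindent{\bf Condition H2.} Every $u\in D$ satisfies
$\Delta(u)\ge c_2n\|u-\beta\|_2^2$.

\begin{prop}\label{prop:basic}
Under Conditions H1 and H2, if $\hb\in D$ satisfies \eqref{eq:basic} with
$c_r=3c_1^2/c_2$, then
\begin{equation}\label{eq:bound}
  \Pr\left\{\|\hb-\beta\|_2\le
  \frac{3c_1}{c_2}\sqrt{\frac{|\spt(\beta)|}{n}}\right\}\ge1-2q.
\end{equation}
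\end{prop}

\begin{proof}
Let $d=\hb-\beta$, $s=|\spt(\beta)|$ and $\hat s=|\spt(\hb)|$. Sum the
inequality $2c_1\sqrt n\,|d_j|\le c_2nd_j^2/3+c_r$ over the at most $\hat s+s$
nonzero coordinates of $d$. On the event in H1, we get from H2 and
\eqref{eq:basic}
\[
  c_2n\|d\|_2^2\le\tfrac13c_2n\|d\|_2^2+c_r(\hat s+s)-c_r(\hat s-s).
\]
Thus $c_2n\|d\|_2^2\le3c_rs$, which is the bound in \eqref{eq:bound}.
\end{proof}

\subsection{Tail assumption}

Throughout, we assume that for some $\sigma>0$,
\begin{equation}\label{eq:tail}
  \Pr\{|\langle a,\epsilon\rangle|>t\|a\|_2\}\le2e^{-t^2/(2\sigma^2)},
  \qquad a\in\R^n,\ t\ge0.
\end{equation}
The proofs use no other property of $\epsilon$.

\subsection{Coherence and search domains}

Fix $\nu\in(0,1)$ and let
\[
  \mu=\max_{i\ne j}\frac{|V_i\tp V_j|}{\|V_i\|_2\|V_j\|_2},\qquad
  \sn(\nu)=(1-\nu)(1+1/\mu),
\]
with $\sn(\nu)=\infty$ if $\mu=0$. For $I\subset\R$, let $\cD(I)$ be the set of
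$u$ with $Xu\in I^n$, and let $\cD(I,h)=\{u\in\cD(I):|\spt(u)|\le h\}$. We need
the usual coherence estimate.

\begin{prop}\label{prop:coh}
If $u,\beta\in\cD(I,\sn(\nu)/2)$, then
$\|X(u-\beta)\|_2^2\ge\nu(1+\mu)m^2\|u-\beta\|_2^2$.
\end{prop}

\section{Exponential linear models}\label{sec:glm}

Let $\exp\{ty-\Lambda(t)\}$, $t\in I$, be an exponential family of densities
indexed by an open interval. Suppose the $y_i$ are independent with parameters
$t=X_i\tp\beta$, and put $\epsilon=y-\Lambda'(X\beta)$. The negative log
likelihood $\ell(u)=\sum_i\Lambda(X_i\tp u)-y\tp Xu$ splits with
$F(u)=\langle\epsilon,Xu\rangle/2$ and
\[
  \Delta(u)=\sum_{i=1}^n\bigl[\Lambda(X_i\tp u)-\Lambda(X_i\tp\beta)
  -\Lambda'(X_i\tp\beta)X_i\tp(u-\beta)\bigr].
\]
The following is Theorem 3.1 of \citet{chi09a}. We include it, with its
original argument, because the analytic case will follow the same pattern.

\begin{theorem}\label{thm:glm}
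Suppose $\delta=\inf_I\Lambda''>0$ and $\beta\in D=\cD(I,\sn(\nu)/2)$. Then the
estimator with $c_r=3c_1^2/c_2$ satisfies \eqref{eq:bound}, where
\[
  c_1=\sigma M\sqrt{\frac{\ln(p/q)}{2n}},\qquad
  c_2=\frac{\delta\nu(1+\mu)m^2}{2n}.
\]
\end{theorem}

\section{Least square regression}\label{sec:ls}

\subsection{Setup and main result}

In the model \eqref{eq:model}, the loss $\ell(u)=\|y-f(Xu)\|_2^2$ splits with
\[
  \Delta(u)=\|f(Xu)-f(X\beta)\|_2^2,\qquad F(u)=\langle\epsilon,f(Xu)\rangle.
\]
Let $I$ be an interval of positive length, let $f$ be real analytic on an open
set $J\supset I$, and put
\[
  \sd(f,I)=\inf_{x,x'\in I,\ x\ne x'}\frac{|f(x)-f(x')|}{|x-x'|}.
\]
Write $\varrho(f,t)$ for the radius of convergence of the Taylor series of $f$
at $t\in J$. As in \citet{chi09a}, this series is understood to represent $f$
at the points of $I$ inside its disc of convergence. By the identity theorem,
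that is automatic when $J$ is an interval. For $w\in\cD(J)$, let
\[
  a_{ik}(w)=\frac{f^{(k)}(X_i\tp w)}{k!},\qquad
  A_k(w)=\max_i|a_{ik}(w)|,\qquad r(w)=\min_i\varrho(f,X_i\tp w).
\]
Finally, let $\lambda_p=\ln[p(1+1/q)]$ and
\[
  c_2=\sd(f,I)^2\nu(1+\mu)m^2/n.
\]

\begin{theorem}\label{thm:main}
Suppose $\sd(f,I)>0$ and $\beta\in D\subset\cD(I,\sn(\nu)/2)$. Let
$G\subset\cD(J)$ be a finite set, with radii $0<\rho_w<r(w)$, such that every
$v\in\sC(D)$ satisfies $\|v-w\|_{1,\infty}\le\rho_w$ for some $w\in G$. Put
\begin{equation}\label{eq:cstar}
  c_*=\frac{\sqrt2\,\sigma M}{\sqrt n}\,\max_{w\in G}\sum_{k=1}^\infty
  k\sqrt{\ln|G|+k\lambda_p}\;A_k(w)\rho_w^{k-1}.
\end{equation}
Then for every $c_1\ge c_*$, the LS estimator with $c_r=3c_1^2/c_2$ satisfies
\eqref{eq:bound}.
\end{theorem}

The series converge because $\rho_w<r(w)$. Neither $I$ nor $D$ is required to
be closed.

\subsection{Single and multiple analytic discs}

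The constants of \citet{chi09a} are expressed through
\begin{equation}\label{eq:Mk}
  M_k=n^{-1/(2k)}\max_j\|V_j\|_{2k}\ \ge\ M/\sqrt n,
\end{equation}
where the inequality holds because power means increase with the exponent.
They also involve a function $b$ with $0<b(w)<r(w)$, through
\[
  \sfb(G)=\min_{w\in G}b(w),\qquad \sA_k(G)=\max_{w\in G}A_k(w).
\]
A set $G\subset\cD(J)$ is called a $b/2$-covering grid of $\sC(D)$ if the balls
$\{v:\|v-w\|_{1,\infty}<b(w)/2\}$, $w\in G$, cover $\sC(D)$.

\begin{cor}\label{cor:chi}
Suppose $\sd(f,I)>0$ and $\beta\in D\subset\cD(I,\sn(\nu)/2)$. The LS estimator
with $c_r=3c_1^2/c_2$ satisfies \eqref{eq:bound} in each of the following
cases.

\smallskip\noindent
(1) $0\in I$, $\theta\in(0,1)$, $\|u\|_{1,\infty}\le\theta\varrho(f,0)$ on $D$,
and
\[
  c_1=\sigma\sqrt{2\lambda_p}\sum_{k=1}^\infty
  \frac{\sqrt k\,|f^{(k)}(0)|}{(k-1)!}\,[\theta\varrho(f,0)]^{k-1}M_k<\infty.
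\]

\noindent
(2) $G\subset\cD(J)$ is finite, every point of $\sC(D)$ is within
$\|\cdot\|_{1,\infty}$-distance $\sfb(G)$ of $G$, and
\begin{equation}\label{eq:chi}
  c_1=\sqrt2\,\sigma\sum_{k=1}^\infty
  k\sqrt{\ln|G|+k\lambda_p}\;\sA_k(G)\,\sfb(G)^{k-1}M_k.
\end{equation}

\noindent
(3) $G$ is any finite $b/2$-covering grid of $\sC(D)$, and $c_1$ is given by
\eqref{eq:chi} with $\max_{w\in G}A_k(w)[b(w)/2]^{k-1}$ in place of
$\sA_k(G)\,\sfb(G)^{k-1}$.
\end{cor}

Part (1) is Theorem 5.1 of \citet{chi09a}, on a ball of twice the radius. In
part (2), \eqref{eq:chi} is exactly the constant of Theorem 5.2 there. The
original proof (in Lemma 6.7) takes every point of $\sC(D)$ to be within
$\sfb(G)/2$ of $G$, so part (2) contains everything that proof establishes.
Part (2) also applies to every $b/2$-covering grid with
$\max_Gb\le2\min_Gb$. This includes the constant functions $b$ used for the
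explicit bounds and the logistic example in that article. Part (3) covers all
the remaining grids.

\subsection{An example with unequal radii}\label{sec:example}

We show that \eqref{eq:chi} cannot serve for all $b/2$-covering grids. Take
\[
  V_1=(1,1,1)\tp,\qquad V_2=(1,1,-1)\tp,\qquad f(x)=x^2,\qquad I=[1,3],
\]
with $\epsilon$ standard normal in $\R^3$, $\sigma=1$, $\nu=1/2$ and $q=1/4$.
Then $\mu=1/3$, $\sn(\nu)=2$, $c_2=8/3$, $M_k=1$ and $r\equiv\infty$. Let
$D=\{(t,0)\tp:1\le t\le3\}$ and $\beta=(2,0)\tp$.

The penalty is constant on $D$. Hence, whatever $c_r$ is, $\hb_1^2$ is the
point of $[1,9]$ nearest to $4+(\epsilon_1+\epsilon_2+\epsilon_3)/3$. In
particular, $\hb\ne\beta$ almost surely.

For $0<\eta<1$, let $G=\{0,(\eta,0)\tp\}$, with $b(0)=8$ and $b=\eta$
elsewhere. The ball of radius 4 about $0$ contains $\sC(D)=D$, so $G$ is a
$b/2$-covering grid. We have $\sfb(G)=\eta$, $\sA_1(G)=2\eta$, $\sA_2(G)=1$,
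and $\sA_k(G)=0$ for $k>2$. Thus \eqref{eq:chi} gives
\[
  c_1=2\sqrt2\,\bigl(\sqrt{\ln20}+\sqrt{\ln200}\bigr)\,\eta.
\]
As $\eta\to0$, the probability in \eqref{eq:bound} tends to $0$, whereas
$1-2q=1/2$.

\section{Technical details}\label{sec:proofs}

\subsection{The coherence estimate}\label{pf:coh}

\begin{proof}[Proof of Proposition \ref{prop:coh}]
Let $x_j=|u_j-\beta_j|\,\|V_j\|_2$, so that $|\spt(x)|\le\sn(\nu)$. Expanding
the square and using the Cauchy--Schwarz inequality,
\[
  \|X(u-\beta)\|_2^2\ge(1+\mu)\|x\|_2^2-\mu\|x\|_1^2
  \ge(1+\mu-\mu|\spt(x)|)\|x\|_2^2\ge\nu(1+\mu)\|x\|_2^2.
\]
Finally, $\|x\|_2\ge m\|u-\beta\|_2$.
\end{proof}

\subsection{Exponential linear models}

\begin{proof}[Proof of Theorem \ref{thm:glm}]
Taylor's formula gives $\Delta(u)\ge\delta\|X(u-\beta)\|_2^2/2$, so H2 follows
from Proposition \ref{prop:coh}. The function $F$ is linear, with
$\partial_jF=\langle\epsilon,V_j\rangle/2$. By \eqref{eq:tail} with
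$t=\sigma\sqrt{2\ln(p/q)}$ and a union bound over $j$, we have
$\|\nabla F\|_\infty\le c_1\sqrt n$ with probability at least $1-2q$. This
gives H1, and Proposition \ref{prop:basic} applies.
\end{proof}

\subsection{LS regression: the main result}\label{pf:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $\Delta(u)\ge\sd(f,I)^2\|X(u-\beta)\|_2^2$, Proposition \ref{prop:coh}
gives H2. As $I$ is an interval, $\sC(D)\subset\cD(I)$. For $u\in D$, the mean
value theorem gives $F(u)-F(\beta)=\langle\nabla F(v),u-\beta\rangle$ for some
$v\in\sC(D)$. Therefore H1, and with it the theorem, follows once we show
\begin{equation}\label{eq:grad}
  \Pr\bigl\{|\partial_jF(v)|\le c_*\sqrt n
  \ \text{ for all $j$ and all } v\in\sC(D)\bigr\}\ge1-2q.
\end{equation}

Put $Z_{il}=X_{il}/\|V_l\|_\infty\in[-1,1]$ and
$t_k=\sigma\sqrt{2(\ln|G|+k\lambda_p)}$. For $w\in G$, $k\ge1$ and
$j,l_2,\dots,l_k\in\{1,\dots,p\}$, let
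\[
  \xi_w(j,l_2,\dots,l_k)
  =\sum_{i=1}^n\epsilon_i\,a_{ik}(w)X_{ij}Z_{il_2}\cdots Z_{il_k},
\]
the product of the $Z$'s being empty when $k=1$. The coefficients of the
$\epsilon_i$ form a vector of $L_2$ norm at most $A_k(w)M$. By \eqref{eq:tail},
all the inequalities
\begin{equation}\label{eq:event}
  |\xi_w(j,l_2,\dots,l_k)|\le t_kA_k(w)M
\end{equation}
hold together, outside an event of probability at most
\[
  \sum_{k=1}^\infty|G|\,p^k\cdot2e^{-t_k^2/(2\sigma^2)}
  =2\sum_{k=1}^\infty\Bigl(\frac q{1+q}\Bigr)^k=2q.
\]

Suppose they hold, and let $v\in\sC(D)$. Choose $w\in G$ with
$\|v-w\|_{1,\infty}\le\rho_w$ and put $h_l=(v_l-w_l)\|V_l\|_\infty$. Then
$\|h\|_1\le\rho_w$, so $X_i\tp(v-w)=\sum_lZ_{il}h_l$ has absolute value less
than $r(w)$. We may therefore expand $f'$ about $X_i\tp w$:
\begin{align*}
  \partial_jF(v)=\sum_{i=1}^n\epsilon_iX_{ij}f'(X_i\tp v)
  &=\sum_{k=1}^\infty k\sum_{i=1}^n\epsilon_i\,a_{ik}(w)X_{ij}
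    \Bigl(\sum_{l=1}^pZ_{il}h_l\Bigr)^{k-1}\\
  &=\sum_{k=1}^\infty k\sum_{l_2,\dots,l_k}
    \xi_w(j,l_2,\dots,l_k)\,h_{l_2}\cdots h_{l_k}.
\end{align*}
By \eqref{eq:event},
\[
  |\partial_jF(v)|\le M\sum_{k=1}^\infty k\,t_kA_k(w)\|h\|_1^{k-1}
  \le c_*\sqrt n,
\]
which proves \eqref{eq:grad}.
\end{proof}

\subsection{LS regression: the original constants}

\begin{proof}[Proof of Corollary \ref{cor:chi}]
In Theorem \ref{thm:main}, take $G=\{0\}$ and $\rho_0=\theta\varrho(f,0)$ for
(1), noting that a ball containing $D$ contains $\sC(D)$. Take $\rho_w=\sfb(G)$
for (2), and $\rho_w=b(w)/2$ for (3). In each case, \eqref{eq:Mk} gives
$c_1\ge c_*$ term by term.

If $\varrho(f,0)=\infty$ in (1), then $c_1$ is finite only for affine $f$. In
that case only the term $k=1$ occurs in Section \ref{pf:main}, and the proof
there needs no bound on $\|h\|_1$.
\end{proof}

\end{document}
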